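# A THRESHOLD AT ONE HALF FOR PAC SUBMODULAR MAXIMIZATION WITH A PREDICTED OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a correct prediction of the optimal set reduce the cost of noisy submodular maximization? A learner observes marginal gains of a monotone submodular function in unit Gaussian noise. With probability $1-\delta$, it must select $k$ of $n$ items worth at least $\alpha\,\mathrm{OPT}-\varepsilon$, where $1/4\le\alpha\le1-1/e$, $\varepsilon\le1$ and $\delta\le0.05$. It must be correct whatever the prediction, but is charged only when the prediction is exactly optimal. Without a prediction, the known rate at $\alpha=1-1/e$ is $\widetilde\Theta(nk^2/\varepsilon^2)$. We prove that the usefulness of the prediction has a threshold at $\alpha=1/2$. Up to this ratio, $O(nk\log(1/\delta)/\varepsilon^2)$ observations suffice, which is optimal for $n\ge2k^2$. At every fixed larger ratio, $\Omega(nk^2/\varepsilon^2)$ observations remain necessary once $n$ exceeds a constant multiple of $k^5$. For sufficiently large $n$ (at least exponential in $k$), we determine the whole transition: the cost is $(nk/\varepsilon^2)(1+k(\alpha-1/2)_+^3)$, within a factor $O(\log^2(k/\delta))$. Predicting one suitable additional set restores the linear dependence on $k$ up to ratio $1-1/e$.

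## 1 INTRODUCTION

Selection problems are often solved repeatedly, so a candidate solution may be available before any measurement is taken. The candidate cannot be trusted, but checking it might be much cheaper than starting again. We determine when this is so for submodular objectives observed through noisy marginal gains.

Let $f$ be normalized, monotone and submodular. Put $\mathrm{OPT}=\max_{|S|\le k}f(S)$ and $\rho=1-1/e$. The output $\widehat S$ must satisfy

$$\mathbb P_f\{f(\widehat S)\ge\alpha\,\mathrm{OPT}-\varepsilon\}\ge1-\delta. \tag{1}$$

For $\alpha=\rho$, fixed $\delta\le0.05$ and $n\ge8k$, Anonymous (2026) proves that the minimax cost is $\widetilde\Theta(nk^2/\varepsilon^2)$. The lower bound comes from locating the useful labels of an additive function. That paper also treats one reference instance by certifying a fixed optimal set, at cost only $\widetilde O(nk)$. This suggests that the second factor of $k$ is a search cost, which should disappear when the optimum is supplied. We show how far this improvement extends.

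**A threshold at one half.** For $\alpha\le1/2$, an optimal prediction does remove a factor of $k$. For every fixed $\alpha>1/2$, and $n$ at least a constant multiple of $k^5$, the quadratic lower bound survives. On our hard instances, the learner must assemble many labels that cannot improve the prediction, just to rule out that more of them would. Additive functions have no such obstruction. Thus an optimal prediction creates a worst-case separation between the two function classes, although their polynomial rates agree without it.

**A second set removes the obstruction.** Every instance has a witness set whose marginals certify ratio $\rho$. A sequential test checks a proposed witness with $O(nk\log(1/\delta)/\varepsilon^2)$ observations. Table 1 compares these forms of advice.

Table 1: Minimax expected observation costs for fixed $\delta\le0.05$. Here $K_0$ is an absolute constant, and $\widetilde\Theta$ hides logarithms in $n,k$.

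| Prediction | Ratio | Cost | Range |
|---|---|---|---|
| None (Anonymous, 2026) | $\rho$ | $\widetilde\Theta(nk^2/\varepsilon^2)$ | $n\ge8k$ |
| Optimal set | $[1/4,1/2]$ | $\Theta(nk/\varepsilon^2)$ | $n\ge2k^2$ |
| **Optimal set** | **fixed, in** $(1/2,\rho]$ | $\widetilde\Theta(nk^2/\varepsilon^2)$ | $n\ge K_0k^5$ |
| Optimal set, additive class | $[1/4,\rho]$ | $\Theta(nk/\varepsilon^2)$ | $n\ge2k^3$ |
| Set and witness | $[1/4,\rho]$ | $\Theta(nk/\varepsilon^2)$ | $n\ge2k^2$ |

**The width of the transition.** At ratio $1/2+\eta$, the lower bound forces the discovery of about $\eta k$ labels, each with signal about $\varepsilon/(\eta k)$. This costs $\eta^3nk^2/\varepsilon^2$. For sufficiently large $n$, a multiscale exchange argument shows that the cubic exponent is exact. The cost therefore starts to grow at $\eta$ of order $k^{-1/3}$, up to logarithms.

## 2 MODEL AND SAMPLE-COMPLEXITY RESULTS

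Write $\Delta_f(S,i)=f(S\cup\{i\})-f(S)$. A query $(S,i)$ costs one observation and returns $\Delta_f(S,i)$ plus fresh $N(0,1)$ noise. Contexts $S\subseteq[n]$ may be adaptive and of any size. No bound on $f$ is given. Throughout,

$$2\le k<n,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le0.05,\qquad 1/4\le\alpha\le\rho,\qquad L=\log(1/\delta).$$

A *prediction* is a set $P$ of $k$ labels. An algorithm is *correct* if, for every normalized monotone submodular $f$ and every prediction, it terminates almost surely with at most $k$ labels and satisfies (1). With $T$ denoting its observation count, define

$$N^{\rm opt}_\alpha=\inf_{\mathcal A\text{ correct}}\ \sup_{(f,P):\,f(P)=\mathrm{OPT}}\mathbb E_fT_{\mathcal A(P)}.$$

We also consider predicted pairs $(P,X)$ with $|X|\le k$. The pair is *valid*, with *witness* $X$, if

$$\alpha\Big(f(X)+k\max_i\Delta_f(X,i)\Big)\le f(P). \tag{2}$$

Define $N^{\rm wit}_\alpha$ in the same way, requiring correctness for all pairs and taking the supremum over valid ones.

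**Theorem 1 (Certification).** *Every $f$ has a valid pair, and $N^{\rm wit}_\alpha=O(nkL/\varepsilon^2)$. If $\alpha\le1/2$, then also $N^{\rm opt}_\alpha=O(nkL/\varepsilon^2)$. Both bounds are attained in polynomial time. For $n\ge2k^2$ and every $\alpha\in[1/4,\rho]$, both costs are at least $nkL/(128\varepsilon^2)$.*

**Theorem 2 (Lower bound above one half).** *There are absolute constants $c,K_0>0$ such that, for $\alpha=1/2+\eta\in(1/2,\rho]$ and $n\ge K_0k^5$,*

$$N^{\rm opt}_\alpha\ge c\,\frac{nk}{\varepsilon^2}\,(L+\eta^3k).$$

*No restriction is placed on computation or on query contexts.*

**Theorem 3 (Cubic transition).** *For $\alpha=1/2+\eta\in(1/2,\rho]$ and $n\ge n_0(k,\varepsilon,\delta,\eta)$,*

$$N^{\rm opt}_\alpha=O\!\left(\frac{nk}{\varepsilon^2}\,(1+\eta^3k)\log^2\frac k\delta\right),$$

*with an absolute implied constant.*

Our $n_0$ is at least exponential in $k$, and the constants are far from optimized. The bound in Theorem 3 contains no factor of $\log n$.

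We use Theorem 1 of Anonymous (2026) as a fallback. It achieves (1) at ratio $\rho$ without a prediction, in polynomial time, with a deterministic cap of $\widetilde O(nk^2/\varepsilon^2)$ observations. It also supplies the upper bound in the third row of Table 1.

## 3 A SEQUENTIAL SCREEN FOLLOWED BY A FALLBACK

### 3.1 Screening against a threshold

The procedure $\mathrm{Screen}(\gamma,d,a)$, with $d,a>0$, treats each label separately. Label $i$ provides independent observations $Y_1,Y_2,\ldots\sim N(\mu_i,1)$. It is *dismissed* as soon as

$$W_t=\sum_{s\le t}(Y_s-\gamma-d)\le-a.$$

It is *retained* if this has not happened after $J=\lceil2a/d+8d^{-2}\log(20n^2)\rceil$ observations. This is a truncated one-sided sequential probability ratio test (Wald, 1947).

**Lemma 4 (Screening).** *Label $i$ is dismissed with probability at most $\exp[-2a(\mu_i-\gamma-d)_+]$. If $\mu_i\le\gamma$, it is retained with probability at most $1/(20n^2)$, and its expected cost is at most $1+(a+1)/d$.*

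*Proof.* If $\theta=\mu_i-\gamma-d>0$, then $e^{-2\theta W_t}$ is a mean-one martingale. The maximal inequality gives the first claim.

For the other claims, a monotone coupling reduces to $\mu_i=\gamma$. Retention implies $W_J>-a\ge-Jd/2$, which has probability at most $e^{-Jd^2/8}$.

The increments $\zeta$ of $-W_t$ are $N(d,1)$. The normal distribution has decreasing mean residual life, so the expected overshoot at level $a$ is at most

$$\sup_{x\ge0}\mathbb E[\zeta-x\mid\zeta\ge x]=\mathbb E[\zeta\mid\zeta\ge0]\le d+1.$$

Wald's identity bounds the expected untruncated stopping time by $(a+d+1)/d$. □

The first exponent is linear in the excess mean. Multiplying over labels therefore controls their total excess, however it is distributed.

### 3.2 Testing a witness

Call $P$ *bad* if $f(P)<\alpha\,\mathrm{OPT}-\varepsilon$. Given $(P,X)$, put $\gamma^*=(f(P)/\alpha-f(X))/k$.

**Lemma 5 (Witness test).** *A test with at most $O(nk/\varepsilon^2)$ observations accepts each valid pair with probability at least $3/4$. It rejects with probability at least $2/3$ whenever some set $G$ of at most $k$ labels satisfies*

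$$\sum_{i\in G}(\Delta_f(X,i)-\gamma^*)_+\ge\varepsilon. \tag{3}$$

*Such a set exists whenever $P$ is bad.*

*Proof.* Set $d=\varepsilon/(8k)$ and $a=2/\varepsilon$. Estimate $f(P)$ and $f(X)$ by summing their telescoping marginals, with $O(k/\varepsilon^2)$ observations per marginal. At total cost $O(k^2/\varepsilon^2)$, this gives $|\widehat\gamma-\gamma^*|\le d$ with probability at least $0.9$.

Run $\mathrm{Screen}(\widehat\gamma+d,d,a)$ at context $X$. Reject if a label is retained or the screen exceeds $10n(1+(a+1)/d)$ observations. Otherwise accept.

For a valid pair, every marginal is at most $\gamma^*$. Lemma 4 and Markov's inequality bound the rejection probability by $0.1+0.05+0.1$.

Under (3) and an accurate estimate, the total excess above $\widehat\gamma+2d$ is at least $\varepsilon-3kd\ge\varepsilon/2$. The acceptance probability is thus at most $0.1+e^{-2}<1/3$.

Finally, if $P$ is bad and $G$ is optimal, submodularity bounds the sum in (3) from below by $\mathrm{OPT}-f(X)-k\gamma^*=\mathrm{OPT}-f(P)/\alpha>\varepsilon$. □

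**Lemma 6 (From a test to a learner).** *Suppose a terminating test accepts bad predictions with probability at most $1/3$. Suppose that, on a specified class of inputs, it accepts with probability at least $2/3$ at expected cost at most $Q$. Then a correct algorithm has expected cost $O((Q+1)L)$ on that class.*

*Proof.* Let $B$ be the observation cap of the fallback with failure probability $\delta/2$, and let $h=\lceil\log_2(2/\delta)\rceil$. Repeat the test independently. Return $P$ once acceptances outnumber rejections by $h$. If this has not happened after $B$ repetitions, run the fallback.

For a bad prediction, the random walk reaches $h$ with probability at most $2^{-h}\le\delta/2$. This proves correctness. On the specified class, its expected hitting time is at most $3h$. The tests therefore cost at most $3hQ$ in expectation. The fallback is used with probability at most $3h/B$, so it adds at most $3h$. □

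### 3.3 Proof of Theorem 1

Lemmas 5 and 6 give the upper bound on $N^{\rm wit}_\alpha$.

For existence, let $X_0,\ldots,X_k$ be the exact greedy sets, with gains $\gamma_0,\ldots,\gamma_{k-1}$. Put $U=\min_{j<k}(f(X_j)+k\gamma_j)$. Then $\gamma_j\ge(U-f(X_j))/k$, so $f(X_k)\ge\rho U$. The set $X_k$ and a minimizing prefix form a valid pair.

Now let $P$ be optimal. Some $j\in P$ has $\Delta_f(P\setminus\{j\},j)\le f(P)/k$. For $i\notin P$, submodularity and optimality give

$$\Delta_f(P,i)\le\Delta_f(P\setminus\{j\},i)\le\Delta_f(P\setminus\{j\},j)\le f(P)/k.$$

Thus $(P,P)$ is valid for $\alpha\le1/2$, which proves the second upper bound.

For the lower bound, take $f=0$. Every prediction is then optimal and every pair is valid. Compare it with $f_G(S)=(8\varepsilon/k)|S\cap G|$ for a uniform $k$-set $G$. Under $f_G$, the output meets $G$ with probability at least $1-\delta$. Under $f=0$, the average probability of this event is at most $k^2/n\le1/2$.

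The transcript divergence is half the expected sum of squared mean differences. It dominates the binary divergence $\mathrm{kl}$ of any output event (Kaufmann et al., 2016, Lemma 1). Averaging over $G$ and using convexity gives

$$\frac kn\cdot\frac{32\varepsilon^2}{k^2}\,\mathbb E_0T\ \ge\ \mathrm{kl}(1/2,1-\delta)\ \ge\ \frac12\log\frac1{4\delta}\ \ge\ \frac L4.\qquad\square$$

**Corollary 7 (Individual instances).** *For every $f$, some algorithm without predictions is correct on all instances at ratio $\rho$ and has expected cost $O(nkL/\varepsilon^2)$ on $f$.*

*Proof.* Build a valid pair for $f$ into the algorithm. □

For fixed $\varepsilon,\delta$, this extends the reference-instance upper bound of Anonymous (2026, Proposition 13) to every instance and removes its logarithms.

**Corollary 8 (Additive functions).** *If correctness and cost are both restricted to nonnegative additive functions, and $n\ge2k^3$, the cost with an optimal prediction is $\Theta(nkL/\varepsilon^2)$ for every $\alpha\in[1/4,\rho]$.*

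*Proof.* In the test of Lemma 5, take $\gamma^*=\min_{j\in P}f(\{j\})$ and screen the singletons outside $P$. Estimating $\gamma^*$ costs $O(k^3\log k/\varepsilon^2)=O(nk/\varepsilon^2)$. If $P$ is optimal, no screened mean exceeds $\gamma^*$. If $P$ is bad, the screened labels of an optimal $k$-set have total excess at least $\mathrm{OPT}-f(P)>\varepsilon$. Lemma 6 applies. The lower bound above used only additive functions. □

## 4 A LOWER BOUND WITH AN OPTIMAL PREDICTION

**Proof mechanism.** We plant a set $H$ whose labels are individually slightly worse than those of $P$ as replacements. Each planted label also lowers the cost of removing another label of $P$. Exchanges therefore become profitable after $m$ steps, and $H$ is worth almost twice as much as $P$.

Capping the contribution of $H$ at $m$ labels makes $P$ optimal. To detect the cap, the learner must put more than $m$ planted labels into one query. A smooth saturation factor prevents large contexts from doing this cheaply.

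### 4.1 The instances

Fix $P$, an integer $1\le m\le k/2$, a number $M\in[k,5k]$ and a scale $u\in(0,1]$. Let $H\subseteq[n]\setminus P$ have at most $k$ labels. For a set $S$, write

$$x=|S\cap P|,\qquad g=|S\cap H|,\qquad b=|S\setminus(P\cup H)|.$$

For $\ell\in\{m,k\}$, put $g_\ell=\min\{g,\ell\}$ and define

$$f_{H,\ell}(S)=u\Big[M-(M-x)\Big(1-\frac{g_\ell}k\Big)\phi(b)\Big],\qquad\phi(b)=\Big(1-\frac b{20k}\Big)_+^2. \tag{4}$$

For $i\notin S$, the marginal divided by $u$ equals

$$\begin{cases}(1-g_\ell/k)\,\phi(b),&i\in P,\\[2pt] k^{-1}(M-x)\,\phi(b)\,\mathbf 1\{g<\ell\},&i\in H,\\[2pt] (M-x)(1-g_\ell/k)\,(\phi(b)-\phi(b+1)),&\text{otherwise}.\end{cases} \tag{5}$$

Each expression is a product of nonnegative factors that do not increase with $S$. Hence $f_{H,\ell}$ is normalized, monotone and submodular, with marginals in $[0,5u]$.

The two functions agree on sets with $g\le m$, and both give $P$ value $uk$. When $|H|=k$, the optimum of $f_{H,k}$ is $uM$. Since $1-\phi(b)\le b/(10k)$,

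$$f_{H,m}(S)/u\le x+g_m(M-x)/k+b/2. \tag{6}$$

### 4.2 Detecting the cap requires discovering many labels

**Proposition 9 (Indistinguishability).** *There are absolute constants $c_1,K_0>0$ with the following property. Let $n\ge K_0k^5$, and suppose an algorithm has expected cost at most $c_1nm/(ku^2)$ on every $f_{H,m}$ with $|H|=k$. For a uniform such $H$, its runs on $f_{H,m}$ and $f_{H,k}$ can be coupled so that, with probability at least $4/5$, they return the same output and this output, if it is a set of at most $k$ labels, contains at most $m$ labels of $H$.*

*Proof.* Truncate the algorithm after $T_0=\lfloor nm/(8400ku^2)\rfloor$ queries. For large $K_0$ and small $c_1$, Markov's inequality shows that each capped run is truncated with probability at most $1/20$. Write $\mathbb P_H$ for the law of the truncated run on the uncapped function $f_{H,k}$, including when $|H|<k$.

*Information per query.* Call $(S,i)$ *live* if $|S\setminus P|<21k$. Any other query has $b\ge20k$, so its mean is zero for every function in (4).

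Consider a live query, and add one label $j\notin P\cup H$ to a set $H$ of size less than $k$. If $j=i$, the uncapped mean changes by at most $5u$. If $j\notin S\cup\{i\}$, it does not change. If $j\in S$, then $(g,b)$ becomes $(g+1,b-1)$. The first and second differences of $\phi$ have magnitudes at most $1/(10k)$ and $1/(200k^2)$. In each case of (5), the mean therefore changes by at most $2u/k$. Here the indicator in the second case equals one, because $i\in H\setminus S$.

Accordingly, let a live query charge $25u^2$ to $i$ and $4u^2/k^2$ to each label of $S\setminus P$. A label's charge bounds the squared change in mean caused by planting it. Each query charges at most $70u^2$ in total. A label is *exposed* once its accumulated charge exceeds one. Exposure depends only on the transcript.

*Few planted labels are exposed.* Fix $H'$ of size $k-1$ and $j\notin P\cup H'$. Let $I_j$ be the final charge of $j$. Let $p_0,p_1$ be its exposure probabilities under $\mathbb P_{H'}$ and $\mathbb P_{H'\cup\{j\}}$. Markov's inequality and the Hellinger bound on divergence give

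$$p_0\le\mathbb E_{H'}I_j,\qquad(\sqrt{p_1}-\sqrt{p_0})^2\le\mathrm{kl}(p_0,p_1)\le\tfrac12\mathbb E_{H'}I_j.$$

Thus $p_1\le3\mathbb E_{H'}I_j$. Averaging over $(H',j)$, the expected number of exposed labels in a uniform planted $k$-set is at most

$$\frac{3k\cdot70u^2T_0}{n-2k+1}\le\frac m{20}.$$

Let $\sigma$ be the index of the first query after which at least $m$ labels of $H$ are exposed. On average over $H$,

$$\mathbb P_H\{\sigma\le T_0\}\le1/20. \tag{7}$$

*Unexposed labels rarely occur together.* If query $t$ is a live query $(S,i)$, set $Q_t=(S\cup\{i\})\setminus P$. If the run returns a set of at most $k$ labels, let $Q_{T_0+1}$ be its part outside $P$. All other $Q_t$ are empty. Thus $|Q_t|\le21k$.

Fix $t$, a set $H'$ of size $k-2$, and distinct $i,j\notin P\cup H'$. Let $A_{ij}$ be the event that $i,j\in Q_t$ and neither is exposed by the first $t-1$ queries. This event is determined before answer $t$.

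Let $\Lambda$ be the likelihood ratio of $\mathbb P_{H'\cup\{i,j\}}$ to $\mathbb P_{H'}$ on that history. Let $D$ be the corresponding sum of squared mean differences. Planting the two labels one at a time shows that $D\le4$ on $A_{ij}$. For Gaussian observations, $\Lambda^8e^{-28D}$ has mean one under $\mathbb P_{H'}$. Hölder's inequality therefore gives

$$\mathbb P_{H'\cup\{i,j\}}(A_{ij})\le e^{14}\,\mathbb P_{H'}(A_{ij})^{7/8}.$$

For fixed $H'$, the average of $\mathbb P_{H'}(A_{ij})$ over $(i,j)$ is at most $(42k/n)^2$. By Jensen's inequality, the probability that $Q_t$ contains two previously unexposed labels of a uniform planted $k$-set is at most

$$\beta=e^{14}k^2(42k/n)^{7/4}. \tag{8}$$

Since $n\beta=O((k^5/n)^{3/4})$, we can choose $K_0$ so that $n\beta\le1/200$.

*Comparing the two functions.* Given $H$, stop both runs after query $\min\{\sigma,T_0\}$, unless they halt earlier. Before each query that is made, at most $m-1$ planted labels are exposed. The two means can differ only if the query is live and contains more than $m$ planted labels. It must then contain two unexposed ones.

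By (8), the average divergence of the stopped uncapped law from the stopped capped law is at most $\tfrac12(5u)^2T_0\beta\le n\beta$. Pinsker's and Jensen's inequalities bound their average total variation distance by $1/20$.

Couple the stopped runs maximally, including their internal randomness. Exclude the following events:

- the stopped runs differ;
- the capped run is truncated;
- the uncapped run has $\sigma\le T_0$;
- the uncapped run has two unexposed planted labels in $Q_{T_0+1}$.

Each has probability at most $1/20$. Outside their union, the conclusion holds. □

### 4.3 Proof of Theorem 2

Theorem 1 supplies the term $nkL/\varepsilon^2$, which suffices if $\eta k<1$. Otherwise choose

$$m=\lfloor\eta k\rfloor,\qquad M=2k-m,\qquad u=\frac{\varepsilon}{\eta k}.$$

For $|S|=k$, substituting $x=k-g-b$ into (6) gives

$$\frac{f_{H,m}(S)}u\le k+\Big[g_m-g+\frac{g_m(g-m)}k\Big]+b\Big(\frac{g_m}k-\frac12\Big)\le k.$$

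Indeed, the bracket is nonpositive both when $g\le m$ and when $g>m$, and $g_m\le k/2$. So $P$ is exactly optimal for every capped function.

For the uncapped function, the required value is

$$\alpha uM-\varepsilon=u(k+\eta k-\alpha m)>uk. \tag{9}$$

An output with at most $m$ planted labels has the same value under both functions. That value is at most $uk$, so the output fails on $f_{H,k}$. By Proposition 9, a correct algorithm must therefore spend more than

$$\frac{c_1nm}{ku^2}\ge\frac{c_1}2\cdot\frac{\eta^3nk^2}{\varepsilon^2}$$

observations in expectation on some capped function. Taking the larger of the two lower bounds proves the theorem. □

The argument allows any additional advice that does not depend on $H$. In particular, a correct prediction of the optimal value does not help. The same instances give two further bounds.

**Corollary 10 (Estimation and inexact predictions).** *Let $n\ge K_0k^5$.*

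*(a) Let $\alpha=1/2+\eta\le\rho$ with $\eta k\ge1$. Any algorithm that, on every input, reports a number in $[\alpha\,\mathrm{OPT}-\varepsilon/2,\ \mathrm{OPT}+\varepsilon/2]$ with probability at least $0.95$ has expected cost $\Omega(\eta^3nk^2/\varepsilon^2)$ on some instance with an optimal prediction.*

*(b) For every $\alpha\in[1/4,\rho]$ and $4/k\le\tau\le1/8$, every correct algorithm has expected cost $\Omega(\tau nk^2/\varepsilon^2)$ on some input with $f(P)\ge(1-\tau)\mathrm{OPT}$.*

*Proof.* For (a), inequality (9) makes the two admissible intervals disjoint. Under any coupling, the outputs then agree with probability at most $0.1$, and Proposition 9 applies.

For (b), take $M=5k$, $m=\lfloor\tau k/4\rfloor$ and $u=10\varepsilon/k$. By (6), the capped optimum is at most $u(k+4m)\le(1+\tau)uk$, so $P$ has the stated quality. The uncapped target is at least $1.15uk>(1+\tau)uk$. Apply Proposition 9 as before. □

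## 5 RELATED GUARANTEES FOR PREDICTION AND CERTIFICATION

**Noisy marginals.** The closest work is Anonymous (2026), which supplies the feedback model, the fallback and the idea of certifying an aggregate of marginals. Its certificate uses fixed batches at several scales and is applied to singleton means. Our screen follows the coordinatewise sequential tests used in sparse recovery (Malloy & Nowak, 2014).

The product form (4) builds on the nonmodular instances of Anonymous (2026). Functions that agree until a query contains many planted labels go back to Nemhauser & Wolsey (1978). The single-label comparison in Proposition 9 follows Castro (2014) and Anonymous (2026). The pair comparison is needed because a learner with an optimal prediction has no useful labels to output on the instances where it is charged.

**Certificates and local optimality.** The upper bound on $\mathrm{OPT}$ in (2) and the one-half guarantee for local optima are classical (Nemhauser et al., 1978). Leskovec et al. (2007) and Balkanski et al. (2021) use marginal-based upper bounds to assess solutions on individual instances. Theorem 2 shows that, in the worst case, global optimality of the prediction does not extend the $nk/\varepsilon^2$ rate to any fixed ratio beyond what local optimality certifies.

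**Advice and value estimation.** Dinitz et al. (2021) accelerate matching algorithms with predicted dual solutions, and our witness plays a similar role. Goldwasser et al. (2021) study the sample cost of verifying a learned hypothesis. With exact value queries, Peng & Rubinstein (2025) prove a nearly linear lower bound for estimating a submodular optimum and show that additive estimation can be cheaper. Corollary 10(a) is a counterpart of their lower bound for noisy marginals.

**Discussion.** In the ranges stated above, an optimal prediction improves the quadratic rate exactly up to ratio one half, while a witness improves it up to $1-1/e$. We do not know whether the cubic law holds when $n$ is only polynomial in $k$. Also open are the smallest ground-set size for Theorem 2 and the exact cost of inexact predictions.

## REFERENCES

Anonymous. Near-optimal sample complexity for PAC submodular maximization. Submission to ICLR 2027, 2026.

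E. Balkanski, S. Qian, and Y. Singer. Instance specific approximations for submodular maximization. *ICML*, 2021.

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20(4), 2014.

M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. *NeurIPS*, 2021.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

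J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance. Cost-effective outbreak detection in networks. *KDD*, 2007.

M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60(12), 2014.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. *ICML*, 2025.

A. Wald. *Sequential Analysis*. Wiley, 1947.

## A THE UPPER BOUND INSIDE THE TRANSITION

This appendix proves Theorem 3. If a bad prediction is not already exposed by the test at ratio $1/2$, most labels of an optimal set are nearly as valuable over $P$ as an average label of $P$. We show that coarse screens then collect enough labels to exhibit an improving exchange.

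### A.1 Reductions

Suppose first that $\max\{\eta,k^{-1/2}\}>10^{-12}$. Then $k=O(1+\eta^3k)$, and we can ignore the prediction. The algorithm of Anonymous (2026) uses $O(n\log(k/\delta))$ candidates in total. By Proposition 14 of that paper, it remains correct if each round returns an $\varepsilon/k$-optimal candidate with failure probability $\delta/(3k)$. Median elimination does this with $O(k^2\varepsilon^{-2}\log(k/\delta))$ observations per candidate (Even-Dar et al., 2006); its analysis needs only sub-Gaussian tails. This gives the claimed bound.

Otherwise, replace $\eta$ by $\max\{\eta,k^{-1/2}\}$. This strengthens the target and at most doubles $1+\eta^3k$. We may thus assume

$$k^{-1/2}\le\eta\le10^{-12}.$$

Set $m=\lceil10^4\eta k\rceil$. Then $m^2\ge10^8k$ and $m/k\le2\cdot10^{-8}$.

We construct a test for Lemma 6. It runs Lemma 5 with ratio $1/2$ and $X=P$, followed by the exchange test below. It accepts only if both accept.

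For $0\le r\le k$, define the normalized monotone submodular function

$$h_r(R)=\Big(1-\frac rk\Big)\big(f(P\cup R)-f(P)\big)+\frac rk f(R).$$

Two queries, with added noise if necessary, give a unit-variance observation of a marginal of $h_r$.

Let $P_j$ be a uniform $j$-subset of $P$. By submodularity, $\mathbb Ef(R\cup P_j)$ is concave in $j$. Taking $j=k-r$ shows that, whenever $|R|\le r$, some feasible subset of $P\cup R$ has value at least

$$f(P)+h_r(R)-\frac rkf(P). \tag{10}$$

### A.2 The exchange test

Below, $o(\cdot)$ refers to $n\to\infty$ with the other parameters fixed, uniformly in $f$. To *estimate* a value or marginal means to use $\mathrm{polylog}(n)$ observations to obtain accuracy $\nu=1/\log n$ with failure probability at most $n^{-3}$.

First obtain an estimate $\widehat V$ of $V=f(P)$. Accept if $\widehat V<\varepsilon/(10\eta)$. Otherwise put

$$\widehat u=\widehat V/k,\qquad d=10^{-5}\widehat u,\qquad a=10^{12}m/(k\widehat u).$$

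The following routine, $\mathrm{Explore}(h,r,\ell)$, adapts the sample-and-prune idea of Kumar et al. (2013).

1. Starting from $X_0=\varnothing$, perform $r$ greedy rounds for $h$. In each round, draw $\lceil n^{1-1/(4k)}\rceil$ uniform labels, estimate their marginals and add the empirical best. Let $\gamma_j$ and $\widehat\gamma_j$ be the true and estimated gains at $X_j$.
2. Choose $j<r$ minimizing $\sum_{s<j}\widehat\gamma_s+\ell\widehat\gamma_j$. Put $\gamma=\widehat\gamma_j+3\nu$, and apply $\mathrm{Screen}(\gamma,d,a)$ to all marginals of $h$ at $X_j$.

Choose a set $\mathcal R$ of $O(\log(1/\eta))$ integers in $[m,k]$ such that every integer $s\in[m,k]$ has some $r\in\mathcal R$ with $s\le r\le1.1s$. In particular, $k\in\mathcal R$. Call Explore with the arguments

$$(h_r,r,r)\ \text{ for each }r\in\mathcal R,\qquad(f,m,m),\qquad(h_0,1000m,k).$$

The *pool* consists of $P$, the greedy sets and all retained labels. Reject if it has more than $n^{1/(2k)}$ labels. Otherwise estimate all of its feasible subsets. Reject if any estimate exceeds $\widehat V+2\nu$, and accept if none does.

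**Cost and completeness.** There are $o(n)$ estimates, with total cost $o(n)$. Except with probability $O(1/n)$, they are all accurate and each greedy sample contains one of the $\lceil n^{1/(3k)}\rceil$ currently best labels. At most that many labels then have mean above $\gamma$ in each screen.

Each label costs $O(\log n)$ observations in a screen, with the other parameters fixed. These few labels and the exceptional event therefore contribute $o(n)$ to the expected cost. By Lemma 4, the pool respects its size limit with probability $1-o(1)$. An optimal $P$ thus passes the exchange test with probability $1-o(1)$.

Since $\widehat u\ge\varepsilon/(10\eta k)$, Lemma 4 bounds the remaining expected cost by

$$O\!\left(n\log\frac1\eta\cdot\Big(\frac{\eta}{\widehat u^2}+\frac1{\widehat u}+1\Big)\right)=O\!\left(\frac{nk}{\varepsilon^2}\Big(1+\eta^3k\log\frac1\eta\Big)\right). \tag{11}$$

**What one call retains.** Condition on $\widehat V$ and on all greedy stages, with accurate estimates. For one call, put $\xi_i=(\Delta_h(X_j,i)-\gamma-d)_+$. Labels are retained independently, with probabilities at least $1-e^{-2a\xi_i}$.

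With $U=\min_{s<r}(h(X_s)+\ell\gamma_s)$, the greedy recurrence gives $h(X_r)\ge(1-e^{-r/\ell})U$. Write $\xi(H)=\sum_{i\in H}\xi_i$, and similarly for other weights. Submodularity at the chosen prefix gives

$$h(H)\le\frac{h(X_r)}{1-e^{-r/\ell}}+\ell d+\xi(H)+o(1)\qquad(|H|\le\ell). \tag{12}$$

Call a label *visible* if $\xi_i\ge d$ in some call, and *hidden* otherwise. Since $ad\le0.2$, every visible label enters the pool with probability at least

$$1-e^{-2ad}\ge ad=10^7m/k. \tag{13}$$

### A.3 A bad prediction is rejected

Let $P$ be bad, and let $G$ be an ordered optimal $k$-set. If $\sum_{i\in G}(\Delta_f(P,i)-V/k)_+\ge\varepsilon$, the first test rejects with probability at least $2/3$. Assume this sum is less than $\varepsilon$.

Let $G_{<i}$ denote the predecessors of $i$ in $G$, and put

$$s_i=\Delta_f(P\cup G_{<i},i),\qquad v_i=\Delta_f(G_{<i},i)\ge s_i.$$

Badness gives $\mathrm{OPT}\ge(2-4\eta)V+3\varepsilon/2$. Since $s(G)\ge\mathrm{OPT}-V$,

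$$\sum_{i\in G}(V/k-s_i)_+\le2V-\mathrm{OPT}+\varepsilon\le4\eta V-\varepsilon/2.$$

In particular $V\ge\varepsilon/(8\eta)$, so for large $n$ the exchange test does not accept at its first step.

For the rest of the analysis, measure values in units of $V/k$. Then $V=k$, estimation errors remain $o(1)$, and the products $a\xi_i$ are unchanged. Put $w_i=(1-s_i)_+$ and $z_i=(v_i-1)_+$. We have

$$w(G)\le4\eta k,\qquad v(G)\ge(2-4\eta)k,\qquad z(G)\ge(1-4\eta)k.$$

Also $s_i\ge1-w_i$ and $v_i\ge1-w_i+z_i$. Submodularity therefore gives

$$f(R)\ge v(R),\qquad h_r(R)\ge|R|-w(R)+\frac rk\,z(R)\qquad(R\subseteq G). \tag{14}$$

Call a set $R$ *improving* if $h_r(R)\ge r+1$ for some integer $r$ with $|R|\le r\le k$. By (10), an improving subset of the pool causes rejection when the final estimates are accurate. We show that one exists with conditional probability at least $0.9$.

**Case 1: every set of at most $m$ labels has value below $k/50$.** We may assume that no greedy set is improving. For $r\in\mathcal R$, inequality (12) and $1/\rho<1.582$ then give

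$$h_r(H)\le1.59r+\xi(H)\qquad(|H|\le r). \tag{15}$$

Remove from $G$ its $m$ labels with largest $v_i$. Their total $v$-weight is below $k/50$. Also remove every label with $w_i>400\eta(1+z_i)$. The sum of $1+z_i$ over these labels is at most $k/100$. Since $z_i\le v_i\le1+z_i$, the remaining set $G'$ satisfies

$$z(G')\ge0.96k,\qquad v(G')\ge1.96k,\qquad v_i\le Z:=\frac k{50m}\quad(i\in G').$$

Because $400\eta\le0.04m/k$, we also have

$$w(R)\le0.04\,\frac mk\,\big(|R|+z(R)\big)\qquad(R\subseteq G'). \tag{16}$$

Let $R$ be the set of retained labels of $G'$. We bound its $z$-weight and its size separately.

*Weight.* Let $H$ be the hidden part of $G'$. If $|H|\le m$, then $z(H)<k/50$. Otherwise choose $r\in\mathcal R$ with $|H|\le r\le1.1|H|$. Since $\xi(H)\le rd$, inequalities (14)–(16) give

$$0.9r+0.96\,\frac rk\,z(H)\le h_r(H)\le1.6r.$$

In either case $z(H)\le0.73k$, so the visible part of $G'$ has $z$-weight at least $0.23k$. By (13), $\mathbb Ez(R)\ge10^6m$. The summands are independent and at most $Z\le m$. A Chernoff bound gives $z(R)\ge m$ with probability at least $0.99$.

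*Size.* Use the call with $r=k$, where $h_k=f$. Apply (15) to $\{i\in G':\xi_i\le Z\}$, and use $v_i\le Z$ for the other labels. This gives

$$\sum_{i\in G'}\min\{\xi_i,Z\}\ge v(G')-1.59k\ge0.36k.$$

Since $2aZ\ge1$, label $i$ is retained with probability at least $\min\{\xi_i,Z\}/(2Z)$. Thus $\mathbb E|R|\ge9m$, and $|R|\ge m$ with probability at least $0.99$.

On both events, (14) and (16) with $r=|R|$ give

$$h_r(R)-r\ge0.92\,\frac{r\,z(R)}k\ge0.92\,\frac{m^2}k\ge1.$$

So $R$ is improving.

**Case 2: some set $Y^*$ with $|Y^*|\le m$ has $f(Y^*)\ge k/50$.** We find two sets in the pool and combine them.

*A small valuable set.* We seek $Y$ with $|Y|\le m$ and $f(Y)\ge k/200$. If the greedy set of the call $(f,m,m)$ has this value, use it. Otherwise (12) gives $f(H)\le0.008k+\xi(H)$ for every $H\subseteq Y^*$.

Take $H=\{i\in Y^*:\xi_i\le k/(1000m)\}$. Then $f(H)\le0.009k$, so $f(Y^*\setminus H)\ge0.011k$. Each label of $Y^*\setminus H$ is retained with probability at least $0.99$. Assign these labels their telescoping marginals as weights. By Markov's inequality, at least half the weight is retained with probability at least $0.98$. By submodularity, the retained labels then form a suitable $Y$.

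*A set of replacements.* Put $t=1000m$. We seek $F$ with $|F|\le t$ and $h_0(F)\ge0.999t$. If the greedy set of the call $(h_0,t,k)$ has this value, use it. Otherwise (12) and (14) show that the hidden part $H$ of $G$ satisfies

$$|H|-4\eta k\le h_0(H)\le\frac{0.999t}{1-e^{-t/k}}+2kd+o(1)\le0.9991k.$$

At most $4000\eta k$ labels of $G$ have $w_i>0.001$. Hence at least $0.0008k$ visible labels have $w_i\le0.001$. By (13), at least $8t$ of them are retained in expectation, so at least $t$ are retained with probability at least $0.99$. By (14), any $t$ of these form a suitable $F$.

Take $R=Y\cup F$ and $r=1001m$. Monotonicity gives

$$h_r(R)\ge\Big(1-\frac rk\Big)999m+\frac r{200}\ge1003m\ge r+1.$$

So $R$ is improving in this case too.

For sufficiently large $n$, the combined test rejects bad predictions and accepts optimal ones, each with probability at least $2/3$. Its expected cost has the order in (11). Lemma 6 multiplies this by $O(L)$, and $L\log(1/\eta)\le\log^2(k/\delta)$. This proves Theorem 3. □
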